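# Convergence rates of local linearisation and other Hessian-based Metropolis-Hastings algorithms in log-linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider conditional simulation of the Gaussian random effects in Poisson and exponential mixed models with log link and fixed parameters. For the Metropolis-Hastings algorithm based on local linearisation of the Langevin diffusion, we show that the total variation distance to equilibrium after $m$ iterations is $m^{-\kappa+o(1)}$, where $\kappa=42.27\ldots$ The exponent is the same for every dimension, nonzero covariance matrix, data set, step size and initial state, and a central limit theorem holds for all functions of at most exponential growth. For small step sizes, geometric ergodicity is restored by inflating the proposal variance in directions of large curvature by a limiting factor above $2/(e-1)$. No factor below this value will do. The simplified manifold Langevin algorithm with the Hessian as metric is geometrically ergodic for small step sizes, but not always for larger ones.

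**Keywords:** conditional simulation; generalised linear mixed model; geometric ergodicity; local linearisation; manifold Langevin algorithm; polynomial ergodicity.

**MSC2020:** 60J22, 65C05, 65C40, 62J12

## 1 Introduction

Prediction and likelihood inference for a generalised linear mixed model (GLMM) require simulation of the random effects given the data. Christensen *et al.* (2001) show that, for the Poisson-log normal model with invertible covariance matrix, the Langevin-Hastings algorithm is not geometrically ergodic, and they repair it by truncating the gradient. In their final section they consider another remedy, the local linearisation proposal of Stramer and Tweedie (1999), which uses the Hessian to shorten the step. They state without proof that this also fails to be geometrically ergodic in one dimension, and they do not pursue it.

Here we ask how fast the local linearisation algorithm does converge. For Poisson and exponential models with log link, the rate is polynomial and the exponent is an absolute constant,
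$$\kappa=\frac{2}{(t_*-1)^2}=42.27\ldots,\qquad\text{where } t_*>1 \text{ solves } e^{t}=\frac{t^2+2t+3}{t^2-2t+3}.$$
The exponent is finite because $e<3$. The central limit theorems that Christensen *et al.* (2001) obtain for their two geometrically ergodic algorithms all hold for local linearisation too. We derive these facts for a class of Hessian-based proposals which includes the weighted least squares proposal of Gamerman (1997), applied jointly to all effects in a Poisson model, and the simplified manifold Langevin proposal of Girolami and Calderhead (2011). Apart from three boundary cases, we also determine which members of the class are geometrically ergodic.

The closest earlier work is Roy and Zhang (2023), on Langevin algorithms with position-dependent proposal covariance. Their conditions for geometric ergodicity require this covariance to lie between two fixed positive definite matrices, which covers the binomial-logit model but excludes the inverse Hessian of a Poisson model. The conditions of Roberts and Stramer for local linearisation (see Roberts and Stramer, 2002) are reported by Christensen *et al.* (2001) to fail for both of our models. Geometric ergodicity of implicit schemes for light tails is obtained by Casella *et al.* (2011) and Dobson *et al.* (2026), for log densities with a leading term of power form. We know of no earlier convergence rate for a Hessian-based proposal in the models considered here. Our lower bound quantifies the rejection argument of Roberts and Tweedie (1996); see also Roberts (1999) and Brown and Jones (2022). Our upper bound uses weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu *et al.*, 2022).

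Models and algorithms are specified in Section 2. The general results are proved in Section 3 and applied to particular algorithms in Section 4. Section 5 discusses their limitations.

## 2 Background

### 2.1 Log-linear mixed models

Let $\Gamma$ be $d$-dimensional standard normal and let $S=Q\Gamma$ be the random effects. Here $Q\neq0$ is an $n\times d$ matrix of arbitrary rank, with rows $Q_1^{\mathrm T},\ldots,Q_n^{\mathrm T}$. Given $S$, the observations are independent with means $\exp(S_i+\beta_i)$, where the offsets $\beta_i$ are fixed. We consider two cases:

(i) the observations are Poisson distributed;

(ii) the observations are exponentially distributed, with observed values $y_i>0$.

Regression parameters with a proper Gaussian prior can be included in $\Gamma$, so Bayesian Poisson regression with such a prior is a special case.

The target is the distribution of $\Gamma$ given the data $y$. Put $x=\gamma-Q^{\mathrm T}y$ in case (i) and $x=-\gamma-Q^{\mathrm T}\mathbf 1$ in case (ii). Completing the square gives, in both cases, a density $\pi(x)\propto e^{-U(x)}$ with
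$$U(x)=\tfrac12\|x\|^2+M(x),\qquad M(x)=\sum_{i=1}^n w_i(x),\qquad w_i(x)=c_i\exp(Q_i\cdot x),\tag{1}$$
for constants $c_i>0$. Zero rows can be dropped and equal rows merged, so we assume from now on that the $Q_i$ are distinct and nonzero. The gradient of $U$ is $x+g_x$ and its Hessian is $A_x=I+B_x$, where
$$g_x=\sum_i w_i(x)Q_i,\qquad B_x=\sum_i w_i(x)Q_iQ_i^{\mathrm T}.$$
We omit the argument $x$ when it is clear.

If $X$ has full column rank, then $(X^{\mathrm T}DX)^{-1}X^{\mathrm T}D$ is bounded over all positive definite diagonal matrices $D$ (Stewart, 1989; Todd, 1990). Taking $X^{\mathrm T}=[I\ \ Q^{\mathrm T}]$ gives a constant $\chi<\infty$, depending only on $Q$, such that
$$\sum_i w_i(x)\|A_x^{-1}Q_i\|\le\chi\quad\text{for all }x.\tag{2}$$
In particular $\|A^{-1}g\|\le\chi$.

### 2.2 Description of algorithms

From the state $x$ we generate a normal proposal with mean and covariance matrix
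$$\xi(x)=x-a(A_x)A_x^{-1}(x+g_x),\qquad K_x=b(A_x)A_x^{-1},\tag{3}$$
where the functions $a$ and $b$ act on the eigenvalues. The change of variable from $\gamma$ to $x$ does not alter this rule. Write $a_1,b_1,a_\infty,b_\infty$ for the values at $1$ and $\infty$, and let $\rho=1-a_1$.

Throughout, $a$ and $b$ are continuous real functions on $[1,\infty]$, $b$ is Lipschitz near $1$, and
$$0<a_1\le a(\lambda)\le 1\wedge\lambda a_1,\qquad b(\lambda)\ge a(\lambda)(2-a(\lambda)).\tag{4}$$
Thus $0\le\rho<1$ and $b_1\ge1-\rho^2$. Equality in the last condition of (4) means that the rule (3), applied to a Gaussian target, never leads to rejection. Table 1 gives four examples.

| Algorithm | $a(\lambda)$ | $b(\lambda)$ | Step size |
|---|---|---|---|
| Local linearisation | $1-e^{-h\lambda/2}$ | $1-e^{-h\lambda}$ | $0<h<\infty$ |
| Stochastic Newton (Martin *et al.*, 2012) | $1$ | $1$ | none |
| $\infty$-mMALA (Beskos *et al.*, 2017) | $2h/(4+h)$ | $a(2-a)$ | $0<h\le4$ |
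| Simplified manifold Langevin | $h/2$ | $h$ | $0<h\le2$ |

Table 1: Algorithms satisfying (4), with the Hessian as metric in the last two. For model (i), stochastic Newton is the proposal of Gamerman (1997) with all effects in one block.

Let $H(x,z)=\frac12(z-\xi(x))^{\mathrm T}K_x^{-1}(z-\xi(x))$. With $C$ denoting constants that may change from line to line, the proposal density is
$$q(x,z)=N(x)e^{-H(x,z)},\qquad C^{-1}\le N(x)\le C(1+M(x))^{d/2}.\tag{5}$$
Accepted moves have the positive continuous density
$$p(x,z)=q(x,z)\wedge e^{U(x)-U(z)}q(z,x)\le C\,U(z)^{d/2}e^{U(x)-U(z)}.\tag{6}$$
The acceptance probability $\mathrm{Acc}(x)=\int p(x,z)\,dz$ is continuous, and the transition kernel $P$ is reversible with respect to $\pi$.

## 3 Rates of convergence

We call the algorithm geometrically ergodic if $\|P^m(x,\cdot)-\pi\|_{\mathrm{TV}}\le C(x)\varrho^m$ for all $x$ and $m$, with $C(x)<\infty$ and $\varrho<1$. The central limit theorem (CLT) holds for $\psi$ if $m^{-1/2}\sum_{j=1}^m(\psi(X_j)-\pi(\psi))$ has a centred normal limit from every initial state, where $X_j$ is the chain.

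The rate is governed by
$$F(t)=\frac{(t-a_\infty)^2}{2b_\infty},\qquad G(t)=e^{-t}\big(1+F(-t)\big)-1,\qquad \theta=\min_{t\in\mathbb R}\max\{F(t),G(t)\}.\tag{7}$$
Informally, if one weight $w_i$ has a large value $u$, then a decrease of $Q_i\cdot x$ by $t$ is proposed with density about $e^{-uF(t)}$, and reversibility limits the move to density about $e^{-uG(t)}$. Such states have probability about $e^{-u}$ and hold the chain for about $e^{\theta u}$ steps. The main task is to show that no other states are worse.

We have $\theta>0$ if and only if $G(a_\infty)>0$, that is, if and only if
$$b_\infty<b^*:=\frac{2a_\infty^2}{e^{a_\infty}-1}.\tag{8}$$
The function $e^{-a}(2+a)/(2-a)$ increases strictly from $1$ to $3/e$ on $[0,1]$, and by (4),
$$1+G(a_\infty)\le e^{-a_\infty}\frac{2+a_\infty}{2-a_\infty},\quad\text{with equality if } b_\infty=a_\infty(2-a_\infty).\tag{9}$$
Hence $\theta\le3/e-1$. Also $F(0)=G(0)$, $F'(0)<0$, $G'(0)<0$ by (4), and $F\ge F(0)$ on $]-\infty,0]$. So the minimum in (7) is attained at some $t>0$.

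Our upper bounds follow from a descent condition with a parameter $\eta\ge0$. Here $|D|$ denotes volume.

**Condition $(D_\eta)$.** There are $\delta,c>0$ such that, whenever $U(x)$ is large enough, some Borel set $D_x$ with $U(x)^{-d}\le|D_x|<\infty$ satisfies
$$U(z)\le(1-\delta)U(x)\quad\text{and}\quad p(x,z)|D_x|\ge c\,e^{-\eta U(x)}\qquad\text{for all } z\in D_x .$$

We verify it along sequences $x=x_k$, suppressing the index $k$. Put $u=2+M(x)$. Call the sequence *regular* if $u$ converges in $[2,\infty]$, each $w_i(x)/u$ converges, and each $Q_i\cdot x/\log u$ converges in $[-\infty,\infty[$. Every sequence has a regular subsequence.

For a regular sequence, call $i$ *remote* if $Q_i\cdot x/\log u\to-\infty$. When $u\to\infty$, call $i$ *dominant* if $\lim w_i(x)/u>0$. Let $v$ be the orthogonal projection of $x$ on the span of the non-remote $Q_i$, and put $\ell=x-v$. Then
$$v=O(\log u),\qquad Q_i\cdot\ell=0\ \ (i\text{ not remote}),\qquad Q_i\cdot\ell/\log u\to-\infty\ \ (i\text{ remote}).\tag{10}$$

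With $\delta$ fixed in advance, it suffices to construct $D_x$ eventually along each regular sequence with $U(x)\to\infty$, allowing $c$ to depend on the sequence. Indeed, if $(D_\eta)$ failed, we could choose $x_k$ with $U(x_k)\ge k$ at which it fails for $c=1/k$, and pass to a regular subsequence. Uniformity over $D_x$ is obtained by considering an arbitrary sequence $z\in D_x$.

### 3.1 The polynomial rate

**Theorem 1.** *Consider model (i) or (ii) and an algorithm as in Section 2.2. For every initial state $x_0$,*
$$\lim_{m\to\infty}\frac{\log\|P^m(x_0,\cdot)-\pi\|_{\mathrm{TV}}}{\log m}=-\frac1\theta,$$
*where the limit is $-\infty$ if $\theta=0$. The CLT holds for every measurable $\psi$ with $\psi^2\le Ce^{\epsilon U}$ for some $\epsilon<1-\theta$.*

*Proof.* We use Lemmas 1–3 in Appendices A and B. We first show that (I) $(D_\eta)$ holds for every $\eta>\theta$, and (II) there are balls $T_u$ such that, as $u\to\infty$,
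$$\pi(T_u)=e^{-u+o(u)},\qquad \sup_{x\in T_u}\Big\{\mathrm{Acc}(x)+\sup_z p(x,z)\Big\}\le e^{-\theta u+o(u)}.\tag{11}$$

*Re (I).* Let $t>0$ attain the minimum in (7). Since $b_1\ge1-\rho^2$, we can choose $\sigma\in\,]\rho,1[$ so close to $\rho$ that
$$\eta_1=\frac{(\sigma-\rho)^2}{b_1}<\eta,\qquad \eta_2=\sigma^2-1+\frac{(1-\rho\sigma)^2}{b_1}<\eta .$$
Fix $\delta>0$ with $1-\delta>\max\{\sigma^2,e^{-t}\}$.

Consider a regular sequence with $U(x)\to\infty$. If $u\to\infty$, Lemma 1(b) provides a fixed vector $\tau$ with $Q_i\cdot\tau=1$ for all dominant $i$. Otherwise put $\tau=0$. Let $D_x$ be the ball of volume $U(x)^{-d}$ centred at $\sigma\ell+v-t\tau$.

For $z\in D_x$ we have $z=\sigma\ell+v+r$ with $r=-t\tau+o(1)$. By (10), $w_i(z)=O(w_i(x))$ for non-remote $i$, and $w_i(z)\to0$ for remote $i$. So Lemma 2 applies. As $u=O(U(x))$ and $z=\sigma x+O(\log u)$, it gives, with errors $o(U(x))$,
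$$\begin{aligned}U(z)&=\sigma^2\|x\|^2/2+e^{-t}M(x),\\ H(x,z)&=\eta_1\|x\|^2/2+F(t)M(x),\\ U(z)-U(x)+H(z,x)&=\eta_2\|x\|^2/2+G(t)M(x).\end{aligned}\tag{12}$$
Eventually the first line is at most $(1-\delta)U(x)$, and the other two are at most $\eta'U(x)$ for some $\eta'<\eta$. By (5) and (6), $p(x,z)\ge C^{-1}e^{-\eta'U(x)}$, which proves (I).

*Re (II).* Number the rows so that $\|Q_1\|$ is maximal. Then $Q_i\cdot Q_1<\|Q_1\|^2$ for $i\ne1$. Let $T_u$ be the ball of radius $1/u$ centred at $\log(u/c_1)\,Q_1/\|Q_1\|^2$. Uniformly on $T_u$ we have $w_1(x)\sim U(x)\sim u$, which gives the first part of (11).

By (6), the region $U(z)>3u$ contributes at most $e^{-2u+o(u)}$ to both the supremum and the integral of $p(x,\cdot)$. Its complement has volume $O(u^{d/2})$. By (5) and (6), it therefore suffices to show that
$$\liminf u^{-1}\max\{H(x,z),\,U(z)-U(x)+H(z,x)\}\ge\theta\tag{13}$$
for all sequences with $u\to\infty$, $x\in T_u$ and $U(z)\le3u$. We may assume that each $w_i(z)/u$ converges and that $Q_1\cdot(x-z)\to t\in[-\infty,\infty]$.

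By (2), $|Q_1^{\mathrm T}a(A)A^{-1}x|\le\chi\|x\|/w_1(x)\to0$, so Lemma 1(c) gives $Q_1\cdot(\xi(x)-x)\to-a_\infty$. The Cauchy–Schwarz inequality and Lemma 1(c) now yield
$$\liminf\frac{H(x,z)}u\ge\liminf\frac{\big(Q_1\cdot(z-\xi(x))\big)^2}{2u\,Q_1^{\mathrm T}K_xQ_1}\ge F(t).$$
This proves (13) if $t$ is infinite. If $t$ is finite, then $w_1(z)\sim e^{-t}u$ and $\|z\|=O(\sqrt u)$. The same argument at $z$ gives $\liminf H(z,x)/u\ge e^{-t}F(-t)$. Since $U(z)\ge w_1(z)$, the left side of (13) is at least $\max\{F(t),G(t)\}\ge\theta$.

*Upper bound.* Let $\eta>\theta$ and $0<\kappa'<1/\eta$. Let $|f|\le1$, $\pi(f)=0$ and $L\ge1$. Apply Lemma 3 on $\{e^{\eta U}\le L\}$ and Markov's inequality on the complement, noting that $\pi(e^{\kappa'\eta U})<\infty$. With norms in $L^2(\pi)$ and $C\ge1$, this gives
$$\|f\|_2^2\le\int(f-\bar f)^2d\pi\le CL\big(\|f\|_2^2-\|Pf\|_2^2\big)+CL^{-\kappa'}.$$
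Applying this to $f,Pf,P^2f,\ldots$ yields $\|P^mf\|_2^2\le e^{-m/(CL)}+CL^{-\kappa'}$. Taking $L=m/\log^2m$, we obtain, uniformly in $f$,
$$\|P^mf\|_2^2\le m^{-\kappa'+o(1)}.\tag{14}$$

Let $\alpha=\mathrm{Acc}(x_0)$ and $\nu(dz)=p(x_0,z)\,dz/\alpha$. Conditioning on the time of the first acceptance gives
$$P^m(x_0,\cdot)=(1-\alpha)^m\delta_{x_0}+\sum_{j=0}^{m-1}\alpha(1-\alpha)^{m-1-j}\,\nu P^{j}.\tag{15}$$
By reversibility and (5),
$$R(z):=\frac{d\nu}{d\pi}(z)=\frac{p(z,x_0)}{\alpha\pi(x_0)}\le C\,U(z)^{d/2}.\tag{16}$$
Let $\nu_m$ be the restriction of $\nu$ to $\{U\le\log^2m\}$. Its density $R_m$ is at most $m^{o(1)}$, and the mass of $\nu-\nu_m$ decays faster than any power of $m$. For $m/2\le j\le m$ and $j'=\lfloor j/2\rfloor$, reversibility and (14) give
$$|\nu_mP^jf|=\big|\langle P^{j'}(R_m-\pi(R_m)),\,P^{j-j'}f\rangle\big|\le m^{-\kappa'+o(1)}.$$
The other terms in (15) have exponentially small total weight. Letting $\kappa'\uparrow1/\theta$ proves the upper bound.

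*Lower bound.* Let $\theta>0$, fix $\epsilon>0$, and put $T=T_u$ with $u=(1+\epsilon)\theta^{-1}\log m$. We have $\nu_mP^j\le m^{o(1)}\pi$ for all $j$. By reversibility, a stationary chain makes an accepted move into $T$ with probability $\int_T\mathrm{Acc}\,d\pi$. Hence, by (11) and (16), for $j\le m$,
$$\nu_mP^j(T)\le\nu(T)+m^{1+o(1)}\int_T\mathrm{Acc}\,d\pi\le m^{-\epsilon+o(1)}\pi(T).$$
As $\pi(T)=m^{-(1+\epsilon)/\theta+o(1)}$, (15) shows that $P^m(x_0,T)=o(\pi(T))$. The total variation distance is therefore eventually at least $\pi(T)/2$. Now let $\epsilon\downarrow0$.

*The CLT.* Assume that $\pi(\psi)=0$, and choose $\eta>\theta$ with $\pi(\psi^2e^{\eta U})<\infty$. For bounded $f$, the Cauchy–Schwarz inequality and Lemma 3 give
$$\langle\psi,f\rangle^2=\langle\psi,f-\bar f\rangle^2\le C\big(\|f\|_2^2-\|Pf\|_2^2\big)\le2C\langle f,f-Pf\rangle .$$
The inequality between the outer terms extends to all $f\in L^2(\pi)$. For a stationary reversible ergodic chain it implies the CLT (Kipnis and Varadhan, 1986). To start from $x_0$, discard the first $j$ terms. This does not affect the limit, and leaves a process within $\|P^j(x_0,\cdot)-\pi\|_{\mathrm{TV}}$ of the stationary one. Then let $j\to\infty$. □

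**Remark 1:** Since $\theta\le3/e-1$, the CLT holds when $\psi^2\le C\pi^{-1/2}$, and hence when $\psi^2\le Ce^{t\|x\|}$. These are the classes covered by Theorems 1 and 2 of Christensen *et al.* (2001).

**Remark 2:** By (9), $\theta>0$ whenever $b=a(2-a)$. So no algorithm in our class that is rejection-free for Gaussian targets is geometrically ergodic for any model of type (i) or (ii). This applies to the first three rows of Table 1.

### 3.2 Geometric ergodicity

By Theorem 1 and (8), geometric ergodicity requires $b_\infty\ge b^*$. In several dimensions there is a second obstacle: through the correlations, a large weight may drive a small one to an even larger value. This is measured by
$$\omega=\limsup_{M(x)\to\infty}\ \max_{i:\,w_i(x)\le\log M(x)}\frac{(Q_i\cdot\xi(x))^+}{\log M(x)},$$
where an empty maximum is zero. The quantity $\omega$ can be bounded in terms of $Q$ and $a$ alone.

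**Proposition 1.** *Let $\Sigma=QQ^{\mathrm T}$.*

*(a) In general, $\omega\le a_1\chi\max_i\|Q_i\|$.*

*(b) If $\Sigma$ is diagonal, then $\omega=0$.*

*(c) If $a$ is constant, and $\Sigma^{-1}$ exists and has nonpositive off-diagonal entries and nonnegative row sums, then $\omega\le a_1$.*

*(d) If $n=2$ and $\Sigma$ is invertible, then $\omega\ge a_1\Sigma_{12}/\Sigma_{11}$.*

The proof is in Appendix C. Case (b) includes random intercept models, and case (c) includes the usual proper conditional autoregressions with positive dependence.

**Theorem 2.** *In the setting of Theorem 1, assume that $a_1<1$ and $b_\infty>b^*$. The algorithm is geometrically ergodic if $\omega<1$, and is not geometrically ergodic if $\omega>1$.*

*Proof.* By (4),
$$0\le a_1-a(\lambda)/\lambda\le a_1(1-1/\lambda)\le\sqrt{\lambda-1}.\tag{17}$$
Along a regular sequence, (10) gives $\ell^{\mathrm T}B\ell\to0$. Hence $a(A)A^{-1}\ell=a_1\ell+o(1)$, and
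$$\xi(x)=\rho\ell+v-a(A)A^{-1}(v+g)+o(1).\tag{18}$$

*Suppose that $\omega<1$.* We verify $(D_0)$ with $1-\delta>\max\{\rho^2,e^{-a_\infty}\}$ and
$$D_x=\{\xi(x)+K_x^{1/2}\zeta:\|\zeta\|\le1\}.$$
By (5), $|D_x|\ge U(x)^{-d}$ for large $U(x)$, and $q(x,z)|D_x|$ is bounded away from zero on $D_x$.

Take a regular sequence with $U(x)\to\infty$, and $z\in D_x$. By (18) and (2), $z=\rho\ell+v+r$, where
$$r=-a(A)A^{-1}(v+g)+K^{1/2}\zeta+o(1)=O(\log u),\qquad |Q_i^{\mathrm T}a(A)A^{-1}v|\le\frac{C\log u}{w_i(x)}.$$
When $u\to\infty$ there are three kinds of index.

- If $i$ is dominant, then $Q_i\cdot r\to-a_\infty$ by Lemma 1(c).
- If $i$ is not dominant and $w_i(x)>\log M(x)$, then $i$ is not remote and $Q_i\cdot r=O(1)$. So $w_i(z)=O(w_i(x))=o(u)$.
- If $w_i(x)\le\log M(x)$, then $w_i(z)=O(u^{\omega'})$ for any $\omega'\in\,]\omega,1[$, while $Q_i\cdot r=O(\log u)$.

Thus Lemma 2 applies with $\sigma=\rho>0$ and $t=a_\infty$. As in (12), eventually $U(z)\le(1-\delta)U(x)$. Using $\|z-\rho x\|^2-\|x-\rho z\|^2=(1-\rho^2)(\|z\|^2-\|x\|^2)$ and (5), we also obtain
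$$\log\frac{\pi(z)q(z,x)}{\pi(x)q(x,z)}=\frac12\Big(1-\frac{1-\rho^2}{b_1}\Big)\big(\|x\|^2-\|z\|^2\big)-G(a_\infty)M(x)+o(u)+O(1).$$
The first term is at least $-C\log^2u$, because $\|z\|\le\rho\|x\|+C\log u$. Moreover $G(a_\infty)<0$, because $b_\infty>b^*$. So the right side is bounded below, and $(D_0)$ follows.

By Lemma 3 with $\eta=0$, $P$ has norm less than one on the mean-zero subspace of $L^2(\pi)$. By (16), $R\in L^2(\pi)$. Finally, $\inf_x\mathrm{Acc}(x)>0$ by $(D_0)$ and continuity. Geometric ergodicity now follows from (15).

*Suppose that $\omega>1$.* There are an index $j$, an $\epsilon>0$ and a regular sequence with $u\to\infty$ such that $Q_j\cdot\xi(x)\ge(1+2\epsilon)\log u$. Since $\rho>0$, (10) and (18) show that $j$ is not remote.

Let $\ell_0$ be a fixed term of the sequence $\ell$ with $Q_i\cdot\ell_0<0$ for all remote $i$, and put $\tilde x=v+(\log^2u)\ell_0$. This sequence is regular, with the same remote indices, the same $v$ and the same non-remote weights as $x$. Thus $U(\tilde x)\sim u$ and $A_{\tilde x}-A_x\to0$. The matrix $a(A)A^{-1}$ is a continuous function of $A^{-1}$ on the compact set of symmetric matrices with eigenvalues in $[0,1]$. Therefore (18) gives $Q_j\cdot\xi(\tilde x)=Q_j\cdot\xi(x)+o(\log u)$.

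As $K$ is bounded, a proposal $z$ from $\tilde x$ satisfies $U(z)\ge w_j(z)\ge u^{1+\epsilon}$ with probability tending to one. By (6), the integral of $p(\tilde x,z)$ over such $z$ tends to zero. Hence $\mathrm{Acc}(\tilde x)\to0$, and by continuity $\operatorname{ess\,inf}\mathrm{Acc}=0$. A Metropolis-Hastings algorithm with this property is not geometrically ergodic (Roberts and Tweedie, 1996, Section 5). □

## 4 Comparison of algorithms

### 4.1 Local linearisation and stochastic Newton

**Corollary 1.** *For models (i) and (ii), the stochastic Newton algorithm and the local linearisation algorithm with any $h>0$ satisfy*
$$\|P^m(x_0,\cdot)-\pi\|_{\mathrm{TV}}=m^{-\kappa+o(1)}\quad\text{for every }x_0.$$
*Here $\kappa=2/(t_*-1)^2=42.27\ldots$, and $t_*=1.21750\ldots$ is the unique root in $]1,\infty[$ of $e^t(t^2-2t+3)=t^2+2t+3$.*

*Proof.* We have $a_\infty=b_\infty=1$, so $G'(t)=-e^{-t}(1+t^2)/2<0$ and $G(1)=3/e-1>0=F(1)$. The minimum in (7) is therefore attained at the unique $t>1$ with $F(t)=G(t)$, which is $t_*$. Apply Theorem 1 with $\theta=F(t_*)$. □

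### 4.2 Effect of inflating the variance

Truncation leaves the Langevin-Hastings algorithm unchanged in the centre of the target. Local linearisation can be modified in the same spirit. Keep $a(\lambda)=1-e^{-h\lambda/2}$, choose any $L>1$, and take a continuous $b(\lambda)\ge1-e^{-h\lambda}$ with equality on $[1,L]$. We call this *inflated local linearisation*. Its proposal differs from the original one only in directions with curvature above $L$.

**Corollary 2.** *For models (i) and (ii) there is an $h_0>0$, depending only on $Q$, such that the following hold.*

*(a) If $b_\infty>2/(e-1)=1.1639\ldots$, inflated local linearisation is geometrically ergodic for $h<h_0$, and for all $h$ when $\Sigma$ is diagonal. If $b_\infty<2/(e-1)$, it is not geometrically ergodic for any $h$.*

*(b) The simplified manifold Langevin algorithm converges faster than any power of $m$ for $0<h\le2$. It is geometrically ergodic for $h<h_0$, and for all $h<2$ when $\Sigma$ is as in Proposition 1(c). It is not geometrically ergodic if $n=2$, $\Sigma$ is invertible, $h<2$ and $h\Sigma_{12}>2\Sigma_{11}$.*

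*Proof.* In (a), $b^*=2/(e-1)$. In (b), $b_\infty=2a_\infty>b^*$, so $\theta=0$. In both cases $a_1\le h/2$. Apply Theorems 1 and 2 and Proposition 1, with $h_0=2/\max\{1,\chi\max_i\|Q_i\|\}$. □

## 5 Discussion

For models (i) and (ii), the failure of geometric ergodicity does not deprive local linearisation of the usual central limit theorems. It does make the algorithm sensitive to its initial state. By (11), a chain started in $T_u$ waits on average at least $\exp(u/\kappa-o(u))$ iterations for its first move.

Only the exponent in Corollary 1 is universal. The $o(1)$ term depends on the model, the step size and the initial state. We have not studied how it grows with the dimension, nor the cost of computing (3).

Geometric ergodicity is left undecided when $b_\infty=b^*$, and when $b_\infty>b^*$ with $a_1=1$ or $\omega=1$. In these cases Theorem 1 still gives convergence faster than any power of $m$. Our proofs use a fixed covariance matrix and proper Gaussian distributions for all the effects being updated. They do not cover flat priors or priors on the covariance parameters.

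## Appendix A

The first lemma describes the proposal in directions of large curvature.

**Lemma 1.** *Let $x$ and $u\to\infty$ be sequences such that each $w_i(x)/u$ has a finite limit, and call $i$ dominant if this limit is positive.*

*(a) If $r=o(\sqrt u)$, $r^{\mathrm T}Ar=O(u)$ and $\phi$ is continuous on $[1,\infty]$, then $\phi(A)A^{1/2}r=\phi(\infty)A^{1/2}r+o(\sqrt u)$.*

*(b) There is a fixed vector $\tau$ with $Q_i\cdot\tau=1$ for all dominant $i$, and $a(A)A^{-1/2}g=a_\infty A^{1/2}\tau+o(\sqrt u)$.*

*(c) For dominant $i$, $Q_i^{\mathrm T}a(A)A^{-1}g\to a_\infty$ and $w_iQ_i^{\mathrm T}KQ_i\le b_\infty+o(1)$.*

*Proof.* (a) Splitting the spectrum at $L$ bounds the squared norm of the difference by
$$CL\|r\|^2+\sup_{\lambda\ge L}|\phi(\lambda)-\phi(\infty)|^2\,r^{\mathrm T}Ar.$$
Divide by $u$, pass to the limit along the sequence, and let $L\to\infty$.

(b) For dominant $i$ we have $Q_i\cdot x/\log u\to1$. The range of a linear map is closed, so $\tau$ exists. Now
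$$g-A\tau=-\tau+\sum_iw_i(1-Q_i\cdot\tau)Q_i,$$
and the dominant terms vanish. Since $A-w_iQ_iQ_i^{\mathrm T}$ is positive definite, $\|A^{-1/2}Q_i\|^2\le1/w_i$. Hence $A^{-1/2}g=A^{1/2}\tau+o(\sqrt u)$. Apply (a) with $r=\tau$.

(c) Taking the inner product of the expansion in (b) with $A^{-1/2}Q_i=O(u^{-1/2})$ gives the first claim. For the second, $r=w_iA^{-1}Q_i$ is bounded by (2), and $r^{\mathrm T}Ar\le w_i$. By (a),
$$w_iQ_i^{\mathrm T}KQ_i=r^{\mathrm T}Ab(A)r/w_i=b_\infty r^{\mathrm T}Ar/w_i+o(1)\le b_\infty+o(1).\qquad\square$$

The second lemma splits the proposal into a Gaussian autoregression and a one-dimensional Newton step. This is why $Q$ does not enter the exponent.

**Lemma 2.** *Let $x=\ell+v$ be a regular sequence, let $\sigma>0$ and $t$ be fixed, and let $z=\sigma\ell+v+r$ with $r=O(\log u)$. If $u\to\infty$, assume that $Q_i\cdot r\to-t$ for dominant $i$, and that*
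$$\big(w_i(x)+w_i(z)\big)\big(1+(Q_i\cdot r)^2\big)=o(u)\quad\text{for all other } i.$$
*Then, with errors $o(u)+O(1)$, we have $M(z)=e^{-t}M(x)$ and*
$$H(x,z)=\frac{\|z-\rho x\|^2}{2b_1}+F(t)M(x),\qquad H(z,x)=\frac{\|x-\rho z\|^2}{2b_1}+F(-t)M(z).$$

*Proof.* If $u$ is bounded, then so is $M(z)$, by (10). If $u\to\infty$, dominant indices are not remote, so they satisfy $w_i(z)=w_i(x)e^{Q_i\cdot r}$. This gives the formula for $M(z)$.

For remote $i$, $\log w_i(x)\sim Q_i\cdot\ell$ and $\log w_i(z)\sim\sigma Q_i\cdot\ell$. Hence, with $B$ and $g$ evaluated at either $x$ or $z$,
$$\ell^{\mathrm T}B\ell+|g\cdot\ell|=o(u^{-j})\quad\text{for every } j.\tag{19}$$

Write $z-\xi(x)=\phi(A)\ell+Z$, where $\phi(\lambda)=\sigma-1+a(\lambda)/\lambda$ and $Z=r+a(A)A^{-1}(v+g)$. Then
$$2H(x,z)=\ell^{\mathrm T}\phi_1(A)\ell+2\ell^{\mathrm T}\phi_2(A)r+2\ell^{\mathrm T}\phi_3(A)(v+g)+\|b(A)^{-1/2}A^{1/2}Z\|^2,\tag{20}$$
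with $\phi_1=\lambda\phi^2/b$, $\phi_2=\lambda\phi/b$ and $\phi_3=a\phi/b$. Each of these satisfies $|\phi_j(\lambda)-\phi_j(1)|\le C(\lambda-1)$. So, for any vector $\zeta$,
$$|\ell^{\mathrm T}\phi_j(A)\zeta-\phi_j(1)\,\ell\cdot\zeta|\le C\|B^{1/2}\ell\|\,\|B^{1/2}\zeta\|.$$
The vectors $B^{1/2}r$ and $B^{1/2}(v+g)$ are $O(u^2)$. By (19), the first three terms of (20) therefore sum to
$$\frac{(\sigma-\rho)^2\|\ell\|^2+2(\sigma-\rho)\,\ell\cdot(r+a_1v)}{b_1}+o(1)=\frac{\|z-\rho x\|^2}{b_1}+O(\log^2u),$$
where we used $z-\rho x=(\sigma-\rho)\ell+r+a_1v$.

The last term of (20) is $O(1)$ if $u$ is bounded. If $u\to\infty$, Lemma 1(b) gives $A^{1/2}Z=A^{1/2}(r+a_\infty\tau)+o(\sqrt u)$. By Lemma 1(a), the last term is then
$$\frac1{b_\infty}\sum_iw_i(x)\big(Q_i\cdot(r+a_\infty\tau)\big)^2+o(u)=2F(t)M(x)+o(u).$$

This proves the formula for $H(x,z)$. The calculation did not use the orthogonality of $\ell$ and $v$. It therefore gives the formula for $H(z,x)$ when $(x,\ell,v,\sigma,r,t)$ is replaced by $(z,\sigma\ell,v+r,1/\sigma,-r,-t)$, with $u$ unchanged. □

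## Appendix B

**Lemma 3.** *Assume $(D_\eta)$ for some $\eta\ge0$. There is a $C$ such that, for every bounded measurable $f$, some constant $\bar f$ with $|\bar f|\le\sup|f|$ satisfies*
$$\int(f-\bar f)^2e^{-\eta U}d\pi\le C\big(\|f\|_2^2-\|Pf\|_2^2\big).$$

*Proof.* Choose a set $E=\{U\le u_0\}$ of positive volume, so large that $(D_\eta)$ applies outside $E$ and $\int_{E^c}U^de^{-\delta U}dx\le1/4$. Let $\bar f$ be the Lebesgue average of $f$ over $E$. Put $\Phi=|f-\bar f|+|Pf-\bar f|$ and
$$\mathcal D=\|f\|_2^2-\|Pf\|_2^2=\iint\big(f(z)-Pf(x)\big)^2P(x,dz)\,\pi(dx).$$
Since $|\Phi(x)-\Phi(z)|\le|f(x)-Pf(z)|+|f(z)-Pf(x)|$, reversibility gives
$$\iint\big(\Phi(x)-\Phi(z)\big)^2\pi(x)p(x,z)\,dx\,dz\le4\mathcal D.\tag{21}$$
As $\pi(x)p(x,z)$ is bounded away from zero on $E\times E$, we also have
$$\int_E\Phi^2dx\le2\int_E\big\{(f-\bar f)^2+(Pf-\bar f)^2\big\}dx=\frac2{|E|}\iint_{E\times E}\big(f(z)-Pf(x)\big)^2dx\,dz\le C\mathcal D.\tag{22}$$

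For $x\notin E$, average the inequality $\Phi(x)^2\le2(\Phi(x)-\Phi(z))^2+2\Phi(z)^2$ over $z\in D_x$. This gives
$$\Phi(x)^2\le\frac2c\,e^{\eta U(x)}\int\big(\Phi(x)-\Phi(z)\big)^2p(x,z)\,dz+2U(x)^d\int_{U(z)\le(1-\delta)U(x)}\Phi(z)^2dz .$$
Multiply by $e^{-(1+\eta)U(x)}$ and integrate over $E^c$. In the last term, $e^{-(1+\eta)U(x)}\le e^{-\delta U(x)}e^{-(1+\eta)U(z)}$. By (21), (22) and the choice of $E$,
$$\int\Phi^2e^{-(1+\eta)U}dx\le C\mathcal D+\frac12\int\Phi^2e^{-(1+\eta)U}dx .$$
The integrals are finite and $\Phi\ge|f-\bar f|$, so the lemma follows. □

## Appendix C

*Proof of Proposition 1.* Put $s=Qx$ and let $M=M(x)\to\infty$. For every $i$ we have $s_i\le\log M+O(1)$. For the indices in the definition of $\omega$ we have $s_i^+=o(\log M)$. By (2),
$$\xi(x)=\rho x+\big(a_1I-a(A)A^{-1}\big)x+O(1).\tag{23}$$

(a) By (17), the middle term of (23) has norm at most
$$a_1\|(I-A^{-1})x\|=a_1\Big\|\sum_iw_is_iA^{-1}Q_i\Big\|.$$
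The terms with $s_i<0$ are bounded. By (2), the others have total norm at most $\chi\log M+O(1)$. Now take the inner product of (23) with $Q_i$.

(b) Each $Q_i$ is an eigenvector of $A$, with eigenvalue $\lambda_i$ say. So $Q_i\cdot\xi(x)=(1-a(\lambda_i)/\lambda_i)s_i+O(1)\le s_i^++O(1)$.

(c) With $W=\mathrm{diag}(w_i)$, (23) becomes $Q\xi(x)=\rho s+a_1(\Sigma^{-1}+W)^{-1}Ws+O(1)$. The matrix $\Sigma^{-1}+W$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Also
$$(\Sigma^{-1}+W)^{-1}W\mathbf 1=\mathbf 1-(\Sigma^{-1}+W)^{-1}\Sigma^{-1}\mathbf 1\le\mathbf 1.$$
Every entry of $(\Sigma^{-1}+W)^{-1}Ws$ is therefore at most $\log M+O(1)$.

(d) Take $x=O(L)$ with $s=(L,-\sqrt L)^{\mathrm T}$ and $L\to\infty$. Then $\log M\sim L$ and $w_2\to0$. Moreover $a(A)A^{-1}\to a_1\Pi$, where $\Pi$ is the projection on the orthogonal complement of $Q_1$. By (23), $Q_2\cdot\xi(x)=a_1(\Sigma_{12}/\Sigma_{11})L+o(L)$. □
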